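# The price of not knowing the Dirichlet parameter in LDA topic reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Latent Dirichlet Allocation (LDA) with a symmetric prior of known parameter $\alpha$, any $K$ topics can be identified from documents of $K$ words. We ask how many words are needed when $\alpha$ is not known, and find that this single unknown number doubles the length. The worst-case threshold lies between $2K-2$ and $2K$ for every $K$, and it is exactly $2K$ for every sufficiently large even $K$. Since $2K$ words are known to suffice for an arbitrary unknown Dirichlet prior, knowing that the prior is symmetric saves at most two words.

We also show that the doubling is a worst-case phenomenon. If the topics are random, then $K+2$ words identify both the topics and $\alpha$ with probability one.

## 1 Introduction

This paper studies how long documents must be for the topics of an LDA model [3] to be identifiable. In this model there are $K$ hidden topics $\mathcal T=\{p_1,\dots,p_K\}$, each a distribution over a vocabulary of $m$ words. A document is produced by drawing $\theta$ from the symmetric Dirichlet distribution $\mathrm{Dir}_K(\alpha)$, and then drawing $\ell$ independent words from $\sum_i\theta_ip_i$. We write $\mathcal D_\ell^{\mathcal T,\alpha}$ for the distribution of the document.

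Chierichetti, Panconesi and Vattani [5] proved that, given $\alpha$, this distribution carries the same information as that of the uniform single-topic model. They deduced that the identifiability threshold is $\ell=K$. In an appendix they noted that their reduction needs $\alpha$: without it, two topics cannot be recovered from documents of two words. This raises a question that they do not address. *How many more words does it take to do without $\alpha$?*

Counting parameters suggests an answer. On a two-word vocabulary, each additional word in a document reveals one additional moment, and hiding $\alpha$ raises the number of unknowns from $K$ to $K+1$. One would expect to pay one or two words. We show that this is correct for random topics.

For adversarial topics the price is about $K$ words. Describe a topic on two words by the probability it gives to the first, and consider the two models

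$$
\mathcal T=\Big\{\cos^2\frac{(2i-1)\pi}{4K}\Big\}_{i=1}^K,\quad \alpha=1-\frac1K,
\qquad\text{and}\qquad
\mathcal T'=\Big\{\cos^2\frac{(i-1)\pi}{2K-2}\Big\}_{i=1}^K,\quad \alpha'=1. \tag{1}
$$

We prove that they induce the same distribution on documents of length $2K-3$. For large even $K$, we then deform them into two models that agree at length $2K-1$. This is best possible, since Nguyen and Ho [11] showed that $2K$ words always suffice. The corpus size is affected too: accuracy $\varepsilon$ takes $O(\varepsilon^{-2K})$ documents when $\alpha$ is known, and $\Omega(\varepsilon^{-(4K-4)})$ when it is not.

The threshold is exactly $2K$ for $K=2,4$ as well, and exactly $2K-2$ for $K=3$. For the remaining values of $K$ we determine it only to within two words.

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 gives a reduction between the parameters $\alpha$ and $\alpha+1/K$, from which Section 5 derives the lower bound $2K-2$. Section 6 treats random topics, and Section 7 contains the construction that reaches $2K$.

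## 2 Related Work

Moment methods for LDA usually take the total Dirichlet mass, here $K\alpha$, as an input. This is the case for the spectral algorithm of [2] and for the reductions of [1, 5]. Do et al. [8] give the analogous correspondence for asymmetric priors of known total mass. They obtain identifiability at length $2K-1$, the threshold for mixtures with unknown weights [12]. Jiang [10] identifies the total mass from low-order moments when there are at least three linearly independent topics. We make no rank assumption, and our hard instances lie on a line.

The closest work is that of Nguyen and Ho [11]. They prove that the threshold is $2K$ when the entire vector $(\alpha_1,\dots,\alpha_K)$ is unknown. On two words their model has $2K$ parameters, so that threshold equals the number of unknowns. We use their upper bound. Their lower bound allows arbitrary Dirichlet vectors, and so does not apply to the symmetric model, which has only $K+1$ parameters. For the symmetric model we know of no earlier lower bound that exceeds the parameter count by a growing amount.

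Some of our ingredients are classical. Lemma 1 goes back to Watson [13]; see also [7]. Raising the order of a Dirichlet average by differentiation is standard [4]. Chebyshev-type nodes are used in [5, Section 7] to build indistinguishable single-topic models with non-uniform weights. The pair (1) is related to the fact that a Dirichlet process with arcsine base measure has a Beta-distributed mean [6]. The exponent $2K$ in the corpus size for known $\alpha$ is the one found for uniform mixtures in [9].

## 3 Preliminaries

Throughout, $K\ge2$ and $m\ge 2$, and a set of topics consists of $K$ distinct topics. Let $L(K)$ be the least $\ell$ such that, for all sets of topics $\mathcal T,\mathcal T'$ and all $\alpha,\alpha'>0$,

$$\mathcal D_\ell^{\mathcal T,\alpha}=\mathcal D_\ell^{\mathcal T',\alpha'}\ \Longrightarrow\ \mathcal T=\mathcal T'.$$

Observation 2 will show that $L(K)$ does not depend on $m$.

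### 3.1 Notation

We write $c=K\alpha$ and $(c)_j=c(c+1)\cdots(c+j-1)$. The coefficient of $u^j$ in a series $f$ is denoted by $[u^j]f$, or by $f_j$.

Let $q$ be a monic polynomial of degree $K$ with real roots $x_1,\dots,x_K$. We set

$$X_{q,\alpha}=\sum_{i=1}^K\theta_ix_i,\qquad \theta\sim\mathrm{Dir}_K(\alpha).$$

We say that $(q,\alpha)$ and $(r,\alpha')$ *agree up to $\ell$* if $X_{q,\alpha}$ and $X_{r,\alpha'}$ have the same first $\ell$ moments. Agreement is preserved when the same affine map is applied to both sets of roots.

### 3.2 Three useful facts

**Lemma 1.** *Let $X=X_{q,\alpha}$. For all large real $z$,*

$$\sum_{j\ge0}\frac{(c)_j}{j!}\,E[X^j]\,z^{-c-j}=q(z)^{-\alpha}.$$

*In particular, $\alpha$ and the first $K$ moments of $X$ determine $q$.*

*Proof.* If $a_1+\dots+a_K=j$, then $E\big[\prod_i\theta_i^{a_i}\big]=\prod_i(\alpha)_{a_i}/(c)_j$. Hence

$$\frac{(c)_j}{j!}E[X^j]=\sum_{a_1+\dots+a_K=j}\ \prod_i\frac{(\alpha)_{a_i}x_i^{a_i}}{a_i!}=[u^j]\prod_i(1-ux_i)^{-\alpha}.$$

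Setting $u=1/z$ gives the identity. For the last claim, raise the series to the power $-1/\alpha$ modulo $u^{K+1}$. □

The mean of $X$ is the average of the roots. If this average is zero and $s_j=\sum_ix_i^j$, the lemma gives

$$E[X^2]=\frac{\alpha s_2}{(c)_2}=\frac{s_2}{K(c+1)},\qquad E[X^4]=\frac{6\alpha s_4+3\alpha^2s_2^2}{(c)_4}. \tag{2}$$

The next fact lets us work with polynomials instead of topics.

**Observation 2.** *Fix $m,\ell,\alpha,\alpha'$. The following are equivalent.*

*(i) There are sets of topics $\mathcal T\neq\mathcal T'$ with $\mathcal D_\ell^{\mathcal T,\alpha}=\mathcal D_\ell^{\mathcal T',\alpha'}$.*

*(ii) There are polynomials $q\ne r$, each with $K$ distinct real roots, such that $(q,\alpha)$ and $(r,\alpha')$ agree up to $\ell$.*

*Proof.* Assume (ii). Move all the roots into $[0,1]$ by an invertible affine map, and turn each root $x$ into the topic $(x,1-x,0,\dots,0)$. The probability of a document is then the expectation of a polynomial of degree at most $\ell$ in $X$.

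Assume (i). Choose $v\in\mathbf R^m$ so that $p\mapsto\langle v,p\rangle$ is injective on $\mathcal T\cup\mathcal T'$, and take the images of the two sets as the roots of $q$ and $r$. For $j\le\ell$, the $j$-th moment of $\sum_i\theta_i\langle v,p_i\rangle$ is the expected product of the values of $v$ on the first $j$ words of a document. □

Together, these two statements recover the fact that $K$ words suffice when $\alpha=\alpha'$. For unknown $\alpha$ we have the following special case of [11, Theorem 1]. Appendix A gives a proof for completeness.

**Theorem 3** (Nguyen and Ho [11])**.** $L(K)\le 2K$.

## 4 A Reduction between the Parameters $\alpha$ and $\alpha+1/K$

Differentiating the series of Lemma 1 turns $c$ into $c+1$ and leaves the moments unchanged. This lets us compare a model of parameter $\alpha$ with one of parameter $\alpha+1/K$. The comparison is simplest after the substitution $z=\zeta+1/\zeta$.

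Call a real polynomial $Q(t)=\sum_{j=0}^KQ_jt^j$ *palindromic* if $Q_0=1$ and $Q_j=Q_{K-j}$ for all $j$. In that case $\zeta^{-K}Q(\zeta^2)$ is invariant under $\zeta\mapsto1/\zeta$. So there is a unique monic real polynomial $q$ of degree $K$, which we call *associated* with $Q$, such that

$$q(\zeta+1/\zeta)=\zeta^{-K}Q(\zeta^2),\qquad\text{and thus}\qquad q(2\cos\varphi)=\sum_{j=0}^KQ_j\cos\big((K-2j)\varphi\big). \tag{3}$$

Let $\vartheta=\frac2K\,t\frac{d}{dt}$. This operator multiplies $t^j$ by $2j/K$.

**Theorem 4.** *Let $Q,R$ be palindromic, and suppose that the associated polynomials $q,r$ have only real roots. Let $\alpha>0$, $\alpha'=\alpha+1/K$ and $k\ge1$. Then $(q,\alpha)$ and $(r,\alpha')$ agree up to $2k-1$ if and only if*

$$R^{\alpha'}\equiv\frac{(1-t)\,Q^{\alpha+1}}{Q-\vartheta Q}\pmod{t^k}.$$

*Proof.* Apply $-\frac1c\frac d{dz}$ to Lemma 1. Since $(c)_j(c+j)/c=(c+1)_j$, we get

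$$\sum_{j\ge0}\frac{(c+1)_j}{j!}\,E[X_{q,\alpha}^j]\,z^{-c-1-j}=\frac{q'(z)}{K\,q(z)^{\alpha+1}}.$$

Since $K\alpha'=c+1$, the same series formed with the moments of $X_{r,\alpha'}$ equals $r(z)^{-\alpha'}$. The models therefore agree up to $2k-1$ if and only if

$$\frac{r(z)^{\alpha'}q'(z)}{K\,q(z)^{\alpha+1}}=1+O(z^{-2k})\qquad\text{as } z\to+\infty. \tag{4}$$

Put $z=\zeta+1/\zeta$ and $t=\zeta^2$, with $\zeta\to0^+$. Differentiating (3) gives

$$q'(z)=K\zeta^{1-K}\,\frac{Q-\vartheta Q}{1-t}.$$

The powers of $\zeta$ in (4) cancel, because $-K\alpha'+(1-K)+K(\alpha+1)=0$. Hence (4) reads

$$\frac{R^{\alpha'}(Q-\vartheta Q)}{(1-t)\,Q^{\alpha+1}}=1+O(t^k).\qquad □$$

## 5 Unidentifiability with Unknown $\alpha$

The congruence of Theorem 4 has simple solutions, because $1+t^K$ is palindromic and is congruent to $1$ modulo $t^K$.

**Theorem 5.** *Let $1\le M<K$ be an integer, and let $q,r$ be associated with*

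$$Q=1+t^K,\qquad R=(1-t)^M\big(1+(-1)^Mt^{K-M}\big).$$

*Then $q\neq r$, both have only real roots, and $\big(q,\frac1M-\frac1K\big)$ and $\big(r,\frac1M\big)$ agree up to $2K-2M-1$.*

*Proof.* Both $Q$ and $R$ are palindromic and have all their roots on the unit circle. By (3), the roots of $q$ and $r$ lie in $[-2,2]$. Moreover $q(2)=2$ and $r(2)=0$.

Modulo $t^{K-M}$ we have $Q\equiv1$, $\vartheta Q\equiv0$ and $R^{1/M}\equiv1-t$. Apply Theorem 4 with $k=K-M$. □

**Corollary 6** (Symmetric LDA Unidentifiability)**.** *For every $K\geq 2$, we have $2K-2\le L(K)\le2K$.*

*Proof.* Take $M=1$. Then

$$q(2\cos\varphi)=2\cos K\varphi,\qquad r(2\cos\varphi)=-4\sin\varphi\,\sin\big((K-1)\varphi\big).$$

Each polynomial has $K$ distinct roots, and the map $x\mapsto(x+2)/4$ sends them to the two sets in (1). The models agree up to $2K-3$. Apply Observation 2 and Theorem 3. □

Larger values of $M$ show that the doubling also occurs for sparse priors. For instance, $M=10$ gives two models with parameters close to $0.1$ that agree up to $2K-21$. For $M\ge3$ the roots $\pm2$ of $r$ are multiple, so the second model has a multiset of topics.

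Long documents restore identifiability, but the corpus must still be much larger than when $\alpha$ is known.

**Corollary 7** (Corpus Size)**.** *Fix $m=2$, $K$, and a document length $\ell\ge K$. Consider reconstructing an arbitrary set of topics to within Hausdorff distance $\varepsilon$, with probability at least $2/3$, as $\varepsilon\to0$. If $\alpha$ is fixed and known, $O(\varepsilon^{-2K})$ documents suffice. If $\alpha$ is unknown, $\Omega(\varepsilon^{-2L(K)})$ documents are necessary.*

*Proof.* The moment $E[X^j]$ is the probability that a document begins with $j$ copies of word 1. So $N$ documents give the first $K$ moments to within $O(N^{-1/2})$, with probability at least $2/3$. If $\alpha$ is known, Lemma 1 gives a monic estimate $\hat q$ of $q$ with the same order of error in its coefficients. Evaluating each of $q,\hat q$ at the roots of the other shows that their root sets are within distance $O(N^{-1/(2K)})$. We output the real parts of the roots of $\hat q$.

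For the lower bound, take two models that agree up to $L(K)-1$ and whose root sets are at distance $d>0$. Apply $x\mapsto\frac12+3\varepsilon x/d$, so that the two sets of topics are $3\varepsilon$ apart. The probability of a document is a polynomial in $\varepsilon$ with constant term $2^{-\ell}$. The two models give it the same coefficients in all degrees below $L(K)$. Hence their $\chi^2$ divergence is $O(\varepsilon^{2L(K)})$, and the Kullback–Leibler divergence between two corpora of $N$ documents is $O(N\varepsilon^{2L(K)})$. Pinsker's inequality concludes the proof. □

## 6 Identifiability with Documents of Length $K+2$

We now show that random topics behave as the parameter count predicts. We first deal with three topics, where no randomness is needed.

**Observation 8.** *If $K=3$, documents of four words determine both $\alpha$ and $\mathcal T$. Hence $L(3)=4$.*

*Proof.* Project the topics as in Observation 2, and center them. Three numbers that sum to zero satisfy $s_4=s_2^2/2$, so (2) gives

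$$\frac{E[X^4]}{E[X^2]^2}=\frac{3(c+1)}{c+2}.$$

This determines $\alpha$, and Lemma 1 then determines the topics. Corollary 6 gives $L(3)\ge4$. □

**Theorem 9** (Identifiability of Random Topics)**.** *Fix $\alpha,\beta>0$, and sample the $K$ topics of $\mathcal T$ independently from $\mathrm{Dir}_m(\beta)$. With probability one:*

*(i) $\mathcal D_{K+2}^{\mathcal T,\alpha}=\mathcal D_{K+2}^{\mathcal T',\alpha'}$ implies $\mathcal T'=\mathcal T$ and $\alpha'=\alpha$.*

*(ii) If $m=2$, then for every $\alpha'\ne\alpha$ close enough to $\alpha$ there is a set $\mathcal T'\ne\mathcal T$ with $\mathcal D_K^{\mathcal T,\alpha}=\mathcal D_K^{\mathcal T',\alpha'}$.*

*Proof.* Let $x_i=p_i(1)-\frac1K\sum_kp_k(1)$, and write

$$P(u)=\prod_i(1-ux_i)=1+e_2u^2+\dots+e_Ku^K.$$

The map from $(p_i(1))_i$ to its average and $e=(e_2,\dots,e_K)$ is a local diffeomorphism wherever the $x_i$ are distinct. Hence $e$ has a density.

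Let $f=P^{-\alpha}$. For $s>0$, put $\rho_i=(s)_i/(c)_i$ and

$$G_j(e;s)=[u^j]\Big(\sum_{i\ge0}\rho_if_iu^i\Big)^{-K/s}.$$

Consider a second model, with parameter $\alpha'=s/K$ and the same mean, and let $\tilde P$ be its polynomial. By Lemma 1, the two models agree up to $\ell$ if and only if $\tilde P_j=G_j(e;s)$ for all $j\le\ell$.

For (ii), define $\tilde P=\sum_{j\le K}G_j(e;s)u^j$. At $s=c$ this is $P$. For $s$ near $c$ it therefore describes $K$ distinct topics in $(0,1)$. If $s\ne c$, they differ from $\mathcal T$ by the variance formula in (2).

For (i), it is enough to prove that $\alpha'=\alpha$. The case $K=2$ follows from Theorem 3 and (2), and the case $K=3$ is Observation 8. Let $K\ge4$. Since $\tilde P$ has degree at most $K$, agreement up to $K+2$ forces

$$G_{K+1}(e;s)=G_{K+2}(e;s)=0. \tag{5}$$

Each $G_j$ is a polynomial in $e$ whose coefficients are rational in $s$. It is homogeneous of weight $j$ when $e_i$ is given weight $i$. There is no variable of weight 1. So $G_{K+1}$ does not involve $e_K$, and $G_{K+2}$ involves it only through the monomial $e_2e_K$.

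Let $j\in\{K+1,K+2\}$. The part of $f_i$ that is linear in $e$ is $-\alpha e_i$ for $2\le i\le K$, and the coefficient of $e_2e_{j-2}$ in $f_j$ is $\alpha(\alpha+1)$. The coefficient of $e_2e_{j-2}$ in $G_j$ is therefore

$$\frac{\alpha^2}{\alpha'}\Big[\Big(1+\frac Ks\Big)\rho_2\rho_{j-2}-\Big(1+\frac Kc\Big)\rho_j\Big].$$

It vanishes exactly when $g_j(s)=g_j(c)$, where $g_j(s)=(1+K/s)\,(s)_2(s)_{j-2}/(s)_j$. Both

$$g_{K+1}(s)=\frac{s+1}{s+K-1}\qquad\text{and}\qquad g_{K+2}(s)=\frac{s+1}{s+K+1}$$

are strictly increasing, so the coefficient is nonzero whenever $s\ne c$.

It follows that, for almost every $(e_2,\dots,e_{K-1})$, we have $e_2\neq0$ and $G_{K+1}$ is a nonzero rational function of $s$. This function has finitely many positive roots. For each root $s\ne c$, the second equation in (5) holds for exactly one value of $e_K$. The set of $e$ for which (5) has a positive solution $s\neq c$ is semialgebraic, hence measurable, and it is null by Fubini's theorem. □

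## 7 A Construction that Reaches $2K$

In this section we gain the last two words.

**Theorem 10** (Exact Threshold)**.** *$L(K)=2K$ for $K=2$, for $K=4$, and for every sufficiently large even $K$.*

For $K=2$, the roots $\pm\sqrt{2\alpha+1}$ give the moments $0,1,0$ for every $\alpha$. For $K=4$, take

$$q=z^4-8z^2+\tfrac{72}7,\quad\alpha=\tfrac34,\qquad\qquad r=z^4-10z^2+20,\quad\alpha'=1.$$

Both polynomials have four distinct real roots. By Lemma 1, the first seven moments of both models are $0,\,1,\,0,\,\frac{16}7,\,0,\,\frac{50}7,\,0$.

From now on let $K=2n$, $\alpha=1-1/K$ and $\alpha'=1$. All implicit constants are absolute. We work in the algebra $\mathfrak A=\mathbf R[t]/(t^K)$. For $Q\in\mathfrak A$ with constant term 1, define

$$Y(Q)=\frac{Q^{2-1/K}}{Q-\vartheta Q}.$$

By Theorem 4, we need palindromic polynomials $Q,R$ with $R\equiv(1-t)Y(Q)$ modulo $t^K$. We will get them by solving

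$$\Pi\, Y(Q)=0,\qquad\text{where }(\Pi f)_j=f_j+f_{K-1-j}\ \text{ for } 0\le j<n. \tag{6}$$

The plan is to show that, in a suitable norm, this system is within $O(1/K)$ of a linear system whose inverse has norm $O(\sqrt K)$.

### 7.1 Solving the system

Let $\langle j\rangle=\min(j,K-j)$ and $w_j=1+\langle j\rangle/6$. We use the norm $\|f\|=\sum_jw_j|f_j|$, both on $\mathfrak A$ and on the space $\mathbf R^n$ in which $\Pi$ takes its values.

Since $\langle i+j\rangle\le\langle i\rangle+\langle j\rangle$, we have $w_{i+j}\le w_iw_j$, and so $\|fg\|\le\|f\|\,\|g\|$. We also have $\|\vartheta f\|\le2\|f\|$. Finally, $\|\Pi f\|\le\|f\|$, because $w_{K-1-j}=w_{j+1}\ge w_j$ for $j<n$.

We look for a solution of the form $Q^0+\delta$, where

$$Q^0=\sum_{j=0}^{K-1}\Big(-\frac13\Big)^{\langle j\rangle}t^j$$

and $\delta$ belongs to the $n$-dimensional space

$$V=\{\delta\in\mathfrak A:\ \delta_0=0\text{ and }\delta_j=\delta_{K-j}\text{ for }0<j<K\}.$$

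Let $B=\{\delta\in V:\|\delta\|\le1/8\}$.

**Lemma 11.** *Let $N(Q)=Y(Q)-Q-\vartheta Q$. Then $\|N(Q^0+\delta)\|=O(1/K)$, uniformly over $\delta\in B$.*

*Proof.* Let $Q=Q^0+\delta$. We have

$$N(Q)=\frac{(\vartheta Q)^2}{Q-\vartheta Q}+\big(Q^{-1/K}-1\big)\frac{Q^2}{Q-\vartheta Q}. \tag{7}$$

Write $Q=1+l+h$, where $l$ collects the degrees $1,\dots,n-1$ and $h$ collects the degrees $n,\dots,K-1$. Since $\sum_{j\ge1}(1+j/6)3^{-j}=5/8$, both $\|l\|$ and $\|h\|$ are at most $3/4$. In $\mathfrak A$ we have $h^2=0$, so

$$\|(l+h)^k\|=\|l^k+k\,l^{k-1}h\|\le(k+1)(3/4)^k.$$

Summing the power series gives $\|\log Q\|\le16$, and hence $\|Q^{-1/K}-1\|\le e^{16/K}-1=O(1/K)$.

The operator $1-\vartheta$ fixes the constant term and multiplies every other coefficient by a number in $[-1,1]$. The same argument therefore applies to $Q-\vartheta Q$, and gives $\|(Q-\vartheta Q)^{-1}\|\le16$.

It remains to bound $(\vartheta Q)^2$. Let $i\le j$. The product $t^it^j$ vanishes unless $i+j<K$. In that case $i=\langle i\rangle\le\langle j\rangle$, so $w_{i+j}\le2w_j$ and $i\le6w_i$. Thus

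$$\|\vartheta t^i\cdot\vartheta t^j\|=\frac{4ij}{K^2}\,w_{i+j}\le\frac{48}K\,w_iw_j.$$

By bilinearity, $\|(\vartheta Q)^2\|\le\frac{48}K\|Q\|^2$. Since $\|Q\|\le5/2$, both terms in (7) are $O(1/K)$. □

We turn to the linear part. Let $\Lambda:V\to\mathbf R^n$ be the restriction of $\Pi(1+\vartheta)$ to $V$. Since $\delta_{K-1-j}=\delta_{j+1}$,

$$(\Lambda\delta)_j=a_j\delta_j+b_j\delta_{j+1},\qquad a_j=1+\frac jn,\quad b_j=3-\frac{j+1}n\qquad(0\le j<n).$$

**Lemma 12.** *The map $\Lambda$ is invertible, and $\|\Lambda^{-1}\|=O(\sqrt K)$.*

*Proof.* The system is triangular in $\delta_1,\dots,\delta_n$, with diagonal entries $b_j\ge2$. So it is invertible. Let $\delta$ be the preimage of the $i$-th coordinate vector, where $0\le i<n$. It suffices to show that $\|\delta\|=O(\sqrt K)\,w_i$.

We have $\delta_j=0$ for $j\le i$, and

$$|\delta_{i+1+k}|=\frac1{b_i}\prod_{j=i+1}^{i+k}\frac{a_j}{b_j}\qquad(0\le k\le n-1-i).$$

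Now $a_j/b_j\le a_j/2=1-(n-j)/K\le e^{-(n-j)/K}$. The $k$ numbers $n-j$ occurring in the product are consecutive positive integers, the largest being $n-i-1$. Their sum is therefore at least $k(n-i)/2$. Counting each coefficient together with its mirror image, we obtain

$$\|\delta\|\le\sum_{k=0}^{n-1-i}w_{i+1+k}\,e^{-k(n-i)/(2K)}.$$

If $i<n/2$, the exponential is at most $e^{-k/8}$, and $w_{i+1+k}\le(k+2)w_i$. The sum is then $O(w_i)$.

If $i\ge n/2$, the exponential is at most $e^{-k^2/(2K)}$, and $w_{i+1+k}\le2w_i$. The sum is then $O(\sqrt K)\,w_i$. □

**Lemma 13.** *For all large even $K$, there is a $\delta\in B$ with $\|\delta\|=O(K^{-1/2})$ such that $Q^0+\delta$ solves (6).*

*Proof.* The $j$-th coordinate of $\Pi(1+\vartheta)Q^0$ is

$$\Big(-\frac13\Big)^j\Big(a_j-\frac{b_j}3\Big)=\Big(-\frac13\Big)^j\,\frac{4j+1}{3n},$$

so this vector has norm $O(1/K)$. Consider the continuous map

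$$\Phi(\delta)=-\Lambda^{-1}\,\Pi\big((1+\vartheta)Q^0+N(Q^0+\delta)\big).$$

By Lemmas 11 and 12, $\|\Phi(\delta)\|=O(K^{-1/2})$ uniformly on $B$. For large $K$, the map $\Phi$ therefore sends the compact convex set $B$ into itself. By Brouwer's theorem it has a fixed point, and $\Phi(\delta)=\delta$ is equivalent to (6). □

### 7.2 From the solution to the topics

It remains to check that the solution describes two sets of $K$ distinct real topics.

*Proof of Theorem 10.* Take $\delta$ from Lemma 13. Regard $Q^0+\delta$ and $Y=Y(Q^0+\delta)$ as polynomials of degree less than $K$, and set

$$Q=Q^0+\delta+t^K,\qquad R=(1-t)\,Y.$$

The polynomial $Q$ is palindromic. By (6) we have $Y_{K-1-j}=-Y_j$, and $Y_0=1$, so $R$ is palindromic too. Let $q,r$ be the associated polynomials.

By (3), $q(2\cos\varphi)$ differs from $2\cos K\varphi$ by at most $\sum_{0<j<K}|Q_j|\le3/2$. It therefore has sign $(-1)^k$ at $\varphi=k\pi/K$, for $0\le k\le K$. So $q$ has $K$ distinct roots, all in the open interval $(-2,2)$.

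For $r$, formula (3) gives

$$r(2\cos\varphi)=-4\sin\varphi\,\Big(\sin\big((K-1)\varphi\big)+\sum_{j=1}^{n-1}Y_j\sin\big((K-1-2j)\varphi\big)\Big).$$

By Lemmas 11 and 13,

$$\sum_{j=1}^{n-1}|Y_j|\le\sum_{j\ge1}\Big(1+\frac{2j}K\Big)3^{-j}+3\|\delta\|+O(1/K)=\frac12+o(1).$$

For large $K$, the function $r(2\cos\varphi)$ thus alternates in sign at the $K-1$ points $\varphi=(k-\frac12)\pi/(K-1)$, for $1\le k\le K-1$. This gives $K-2$ roots in $(-2,2)$. Together with $\pm2$, they make $K$ distinct real roots. In particular $r\ne q$.

By construction, $Q$ and $R$ satisfy the congruence of Theorem 4 with $k=K$. So $(q,1-1/K)$ and $(r,1)$ agree up to $2K-1$. Observation 2 gives $L(K)\ge2K$, and Theorem 3 gives equality. □

## A The Upper Bound: a Proof of Theorem 3

Both the result and the idea of differentiating with respect to the total Dirichlet mass are due to Nguyen and Ho [11].

Suppose that $(q,\alpha)$ and $(r,\alpha')$ agree up to $2K$, and that each polynomial has $K$ distinct real roots. By Lemma 1 and Observation 2, it suffices to rule out $c=K\alpha<c'=K\alpha'$.

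Let $X=X_{q,\alpha}$. For $s>0$, define a linear functional $\lambda_s$ on polynomials by

$$\lambda_s(1)=s,\qquad\sum_{j\ge1}\lambda_s(x^j)\frac{u^j}j=\log E\big[(1-uX)^{-s}\big].$$

For each $j$, the values of $\lambda_s$ in degrees up to $j$ determine, and are determined by, the first $j$ moments of $X$. By Lemma 1, in degrees up to $2K$ the functional $\lambda_c$ is $\alpha$ times the sum of the evaluations at the roots of $q$. The same holds for $\lambda_{c'}$, with $\alpha'$ and $r$.

**Lemma 14.** *Let $k\geq2$. Suppose that $\lambda_s(f)=\sum_{i=1}^k\beta_if(x_i)$ for all $f$ of degree at most $2k$, with distinct real $x_i$ and positive $\beta_i$. Let $g=\prod_i(x-x_i)$. Then $\partial_s\lambda_s(g^2)<0$.*

*Proof.* The proof of Lemma 1 applies equally to unequal Dirichlet parameters. Only the first $2k$ moments matter, so we may assume that $X=\sum_i\theta_ix_i$ with $\theta\sim\mathrm{Dir}(\beta_1,\dots,\beta_k)$.

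Let $u$ be small. Reweighting the law of $\theta$ by $(1-uX)^{-s}$ gives the law of the normalized vector $\big(\theta_i/(1-ux_i)\big)_i$, as one sees by rescaling the Gamma variables that define $\theta$. Hence

$$\partial_s\log E\big[(1-uX)^{-s}\big]=E\Big[\log\sum_i\frac{\theta_i}{1-ux_i}\Big]=E\Big[\sum_{j=1}^{k-1}\log(1-uy_j)\Big]-\sum_{i=1}^k\log(1-ux_i).$$

Here the $y_j$ are the zeros of $\sum_i\theta_i/(z-x_i)$, which strictly interlace the $x_i$. Comparing coefficients gives

$$\partial_s\lambda_s(f)=\sum_if(x_i)-E\Big[\sum_jf(y_j)\Big],$$

which also holds for $f=1$. This is negative for $f=g^2$. □

Consider the quadratic form $H_s(f)=\lambda_s(f^2)$ on polynomials of degree at most $K$. The form $H_{c'}$ is positive semidefinite, with kernel spanned by $r$. By Lemma 14, $H_s$ is positive definite for $s$ slightly below $c'$. Since $H_c(q)=0$, there is a largest $s\in[c,c')$ at which $H_s$ is not positive definite. By continuity it is positive semidefinite there.

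Let $g$ be a monic polynomial of least degree $k$ in the kernel of $H_s$. Then $H_s$ is positive definite in degrees below $k$, and $g$ is orthogonal to every polynomial of degree at most $k$. By Gaussian quadrature, $g$ has $k$ distinct real roots, and in degrees up to $2k$ the functional $\lambda_s$ is a positive combination of the evaluations at these roots. We have $k\ge2$, because $\lambda_s(1)>0$ and $X$ has positive variance.

Lemma 14 now gives $H_{s'}(g)<0$ for $s'$ slightly above $s$. This contradicts the choice of $s$. □
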